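# Maximum Flow in Floating Point Arithmetic: Finding the Scale from Below

Claude

*Autonomous unpublished manuscript*

**Abstract**

Althaus and Mehlhorn showed how to approximate a maximum flow by a few runs of an integer flow algorithm, each of them exact in floating point arithmetic. We give a simpler proof, which approaches the right scale from below instead of from above. Let $m$ be the number of edges and $M>m$ the largest integer that fits into the mantissa. As in their work, exponents are assumed to stay in range, and the integer algorithm must keep its numbers within a given bound on the flow value. At most $2+\lfloor \log m/\log(M/m)\rfloor$ runs then give relative error below $6m/M$. Their bounds are $2+\lfloor \log m/\log(M/2m)\rfloor$ and $8m/M$, for $M\ge 4m$. We also give a short proof of these bounds for their own scheme, under their hypotheses.

## 1 Introduction

A flow algorithm that is correct over the reals can fail in floating point arithmetic (FPA): rounding may destroy flow conservation or prevent termination. Althaus and Mehlhorn [AM97] avoid this by turning the capacities into integers so small that FPA handles them exactly. The difficulty is to choose the unit in which these integers are measured.

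Let $G$ be a directed graph with $m$ edges, source $s$, sink $t\ne s$, and non-negative floating point capacities $c(e)$. We write $|f|$ for the value of a flow $f$ and $F$ for the maximum value. The *relative error* of $f$ is $(F-|f|)/F$. The *bottleneck capacity* $c_B$ is the maximum, over all $s,t$-paths, of the smallest capacity on the path. It can be found by comparing capacities. We assume that some path has positive capacity, since otherwise the zero flow is optimal.

The floating point numbers are the numbers $x\cdot 2^j$ with integers $x,j$ and $|x|\le M$. As in [AM97], we ignore limits on the exponent. An operation is exact whenever its true result has this form. For $z>0$, let $\langle z\rangle$ be the least power of two that is at least $z$, negative exponents being allowed. Thus
$$z\le\langle z\rangle<2z.$$

If capacities are rounded down to multiples of a unit $\delta$, up to $m\delta$ of the flow is lost, and flow values up to $M\delta$ can be handled. So $\delta$ should be about $F/M$, but $F$ is unknown. Here are three ways to proceed.

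1. *Choose the unit once*, using $c_B\le F\le mc_B$. This guarantees relative error $2m^2/M$ [AM97, Section 3]. Dadush, Orlin, Sidford, and Végh [DOSV25, Appendix A] also use a single rounded computation, in a setting where integers of size $m^3$ and more are available.

2. *Approach $F$ from above.* The iterative improvement scheme of [AM97] lowers an upper bound on $F$ until it is within a factor of four of the flow found. For $M\ge4m$, their main theorem bounds the relative error by $8m/M$ and the number of flow computations by $2+\lfloor\log m/\log(M/2m)\rfloor$. The proof has a termination argument, followed by an induction on a recurrence for the upper bounds that compares the flows of different rounds.

3. *Approach $F$ from below.* We start with a unit that may be too small, and feed the network through one edge of $M$ units, which keeps the computation exact. If this edge is saturated, our lower bound on $F$ grows by a factor of at least $M/m$. If it is not, we know $F$ within a factor of three, and one more computation finishes the job.

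We take the third way. For $m<M$ and any integer flow algorithm satisfying the boundedness assumption of Section 3, Theorem 1 shows that

- the relative error is less than $6m/M$,
- there are at most $2+\lfloor\log m/\log(M/m)\rfloor$ flow computations, and
- no floating point operation incurs rounding error.

This gives every guarantee of the main theorem of [AM97]. The proof has no recurrence to solve, no comparison between the flows of different rounds, and no separate termination argument. It needs neither integral input nor the scaling assumption of [AM97]. The new scheme does always make at least two flow computations, whereas the old one may stop after one. Since the theorem of [AM97] is phrased for their particular scheme, Section 5 also proves it in that form. Theorem 1 does not depend on that section.

Scaling by powers of two, the estimates of Lemma 1, truncation of capacities, and the extra source edge all come from [AM97]. There the extra edge is always large enough to carry the maximum flow; here its saturation drives the search. The general plan of locating the optimum within a constant factor by rounded tests, and then solving one last rounded problem, is known from the work of Hassin [Has92] and Lorenz and Raz [LR01] on restricted shortest paths.

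The only result used without proof is the max-flow min-cut theorem [FF56]: the maximum value of an $s,t$-flow equals the minimum capacity of an $s,t$-cut.

## 2 Rounded Capacities and Bottleneck Paths

For $\delta>0$, let $F_\delta$ be the maximum flow value after every capacity has been rounded down to a multiple of $\delta$.

**Lemma 1** *$F_\delta\le F\le F_\delta+m\delta$ for all $\delta>0$. Consequently $c_B\le F\le mc_B$.*

**Proof:** Rounding lowers the capacity of every cut by an amount between $0$ and $m\delta$. This gives the first claim. A bottleneck path carries $c_B$, so $c_B\le F$. For every $\delta>c_B$, each $s,t$-path has an edge that is rounded to zero, so $F_\delta=0$ and $F\le m\delta$. Hence $F\le mc_B$. ∎

## 3 A Flow Computation when No Upper Bound is Known

Let $A$ be an algorithm that computes integral maximum flows for integral capacities.

**Boundedness Assumption:** If all capacities are integers in $[0,M]$ and the only edge at the source is an outgoing edge of capacity $M$, then $A$ handles only integers of absolute value at most $M$.

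In [AM97] the corresponding hypothesis is that $A$ stays within $U$ when supplied with an upper bound $U$ on the flow value. We need only the case $U=M$. The standard augmenting path and preflow-push algorithms satisfy it: the flow and the residual capacities of an edge are bounded by its capacity, and the flow value and all excesses are bounded by what leaves the source.

Let $\delta$ be any power of two. Give each edge $e$ the capacity $\min(M,\lfloor c(e)/\delta\rfloor)$, and add a new source $s'$ with an edge $(s',s)$ of capacity $M$. Run $A$ on this network, discard the new edge, and multiply the flow by $\delta$. Call the result $f_\delta$.

**Lemma 2** *Under the boundedness assumption, $f_\delta$ is computed exactly in FPA. It is a flow in $G$, and $|f_\delta|=\min(M\delta,F_\delta)$.*

**Proof:** Scaling by a power of two and taking integer parts are exact, and the run of $A$ is exact by assumption. So $f_\delta$ conserves flow, and $0\le f_\delta(e)\le\delta\lfloor c(e)/\delta\rfloor\le c(e)$. Its value is at most $F_\delta$ and, because of the new edge, at most $M\delta$.

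Conversely, consider a cut in the network given to $A$. Either it contains an edge of capacity $M$, or it is an $s,t$-cut of $G$ whose edges have capacities $\lfloor c(e)/\delta\rfloor$. In both cases its capacity is at least $\min(M,F_\delta/\delta)$. ∎

## 4 An Upward Search Scheme

Assume $m<M$. The scheme maintains a lower bound $B$ on $F$.

1. Set $B=c_B$.
2. Set $\delta=\langle B/m\rangle$ and compute $f_\delta$. If $|f_\delta|=M\delta$, set $B=M\delta$ and repeat this step.
3. Set $U=|f_\delta|+m\delta$ and $\gamma=\langle U/M\rangle$. Return $f_\gamma$.

We first count the flow computations. At all times $B$ is the value of some flow, so $B\le F\le mc_B$. Each repetition of Step 2 multiplies $B$ by $M\delta/B\ge M/m$. Since $B$ starts at $c_B$, there are at most $\lfloor\log m/\log(M/m)\rfloor$ repetitions. The first execution of Step 2 and the execution of Step 3 add one flow computation each.

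Next we bound the error. When Step 3 is reached, $|f_\delta|\ne M\delta$, so $|f_\delta|=F_\delta$ by Lemma 2. Lemma 1 and $m\delta<2B\le2F$ give
$$F\le U<3F.$$
Thus $M\gamma\ge U\ge F\ge F_\gamma$, and Lemma 2 gives $|f_\gamma|=F_\gamma$. By Lemma 1 again,
$$F-|f_\gamma|\le m\gamma<\frac{2mU}{M}<\frac{6m}{M}\,F.$$

The units can also be chosen without rounding error. To find $\delta$, compare the floating point numbers $B$ and $m2^j$. In Step 3 we have $U=(x+m)\delta$, where the integer $x<M$ is the flow that $A$ put on $(s',s)$. If $x>M-m$, then $M\delta<U<2M\delta$, so $\gamma=2\delta$ and $U$ need not be formed. Otherwise $U$ is a floating point number, and we find $\gamma$ by comparing $U$ with the numbers $M2^j$.

We have proved the following.

**Theorem 1** *Suppose that $A$ satisfies the boundedness assumption and that $m<M$. Then the upward search scheme returns a flow with relative error less than $6m/M$ after at most $2+\lfloor\log m/\log(M/m)\rfloor$ flow computations. The whole scheme runs exactly in FPA.*

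In double precision, $M=2^{53}-1$. For $m\le10^9$, the theorem then gives at most three flow computations and a relative error below $2^{-20}$.

## 5 The Iterative Improvement Scheme Revisited

We now turn to the scheme of [AM97]. It takes integral capacities, which can be arranged by multiplying by a power of two. Let $\mu=2m/M\le1/2$ and $U_0=mc_B$.

Round $i=0,1,\dots$ uses the unit $\delta_i=\max(1,\langle U_i/M\rangle)$. It truncates the capacities at $U_i$ and, depending on $A$, adds a new source edge of capacity $U_i$. It then divides all capacities by $\delta_i$, rounds them down, runs $A$, and multiplies the result by $\delta_i$ to obtain a flow $g_i$. If $\delta_i=1$ or $|g_i|\ge U_i/4$, it returns $g_i$. Otherwise it continues with
$$U_{i+1}=\lfloor\, |g_i|+\mu U_i\rfloor .$$

There are two hypotheses on $A$. The first, written $L=U$ in [AM97], says that for $U_i\ge F$ the integers handled on the truncated network are bounded by $U_i$. The second, the *scaling assumption*, says that dividing the capacities by $\delta_i$ and rounding down divides this bound by $\delta_i$.

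We first bound the error. Suppose that $F\le U_i$, which holds for $i=0$ by Lemma 1. The run of $A$ is exact, since its integers are bounded by $U_i/\delta_i\le M$. The integer $F_{\delta_i}/\delta_i$ is at most $\lfloor U_i/\delta_i\rfloor$. So the cut argument of Lemma 2, with $\lfloor U_i/\delta_i\rfloor$ in place of $M$ and with or without the new edge, gives $|g_i|=F_{\delta_i}$. If $\delta_i=1$, this value is $F$. Otherwise Lemma 1 gives
$$F-|g_i|\le m\delta_i\le\mu U_i .$$
If the scheme stops here, the right side is at most $4\mu|g_i|\le4\mu F$. If it continues, then $F\le U_{i+1}$ because $F$ is an integer, and the same argument applies to the next round.

To count the rounds, let $k=1+\lfloor\log m/\log(1/\mu)\rfloor$, so that $\mu^km<1$. Suppose that round $k$ is reached. For $i<k$ we have $U_{i+1}\le(1/4+\mu)U_i<U_i$. Hence $\delta_k$ divides $\delta_i$, and so $|g_i|=F_{\delta_i}\le F_{\delta_k}=|g_k|$. Also $\delta_k\le\delta_0\le\max(1,\mu c_B)\le c_B$, so a bottleneck path shows that
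$$|g_k|\ge\delta_k\lfloor c_B/\delta_k\rfloor\ge c_B/2 .$$
Expanding the definition of $U_k$ now gives
$$U_k\le(1+\mu+\dots+\mu^{k-1})\,|g_k|+\mu^kmc_B\le2|g_k|+c_B\le4|g_k|.$$
The scheme therefore stops in round $k$ at the latest, after at most $k+1$ flow computations. This establishes the theorem in its original form.

**Theorem 2** ([AM97, Theorem 1]) *Suppose that $A$ satisfies $L=U$ and the scaling assumption, and that $\mu=2m/M\le1/2$. Then the iterative improvement scheme returns a flow with relative error at most $4\mu$ after at most $2+\lfloor\log m/\log(M/2m)\rfloor$ flow computations, each of them exact in FPA.*

The count in this section uses the same recurrence as [AM97]. The induction there starts from $U_0\le m|g_0|$, which rounding can violate: a single edge of capacity $M+2$, with $M$ odd, has $|g_0|=M+1$. The weaker estimate $|g_k|\ge c_B/2$ takes its place without changing any constant in the theorem.
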